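# How Far Can AutoGD Wander? A Sharp Armijo Threshold for Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** AutoGD is a gradient descent method that never increases the objective, but its learning rate has no upper limit and may grow by a factor $c$ at every iteration. We ask how far its iterates can move away from a minimizer of a convex function. The answer changes abruptly when the Armijo constant $\eta$ crosses $\eta_c=(c-1)/(2c)$. For $\eta\ge\eta_c$, the iterates stay in a ball whose radius does not depend on the dimension $d$. For $0<\eta<\eta_c$, which includes the default setting, the worst-case distance and path length are both $\exp(\exp(\Theta(d)))$. The lower bound holds for smooth, strongly convex objectives and open sets of initializations. The matching upper bound holds for every gradient method that satisfies the Armijo condition, with no smoothness assumption, growth condition, or cap on the learning rate.

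## 1 INTRODUCTION

Gradient descent (GD) with a small learning rate is very stable on smooth convex problems: no step increases the distance to any minimizer. Automatic methods give up small learning rates in order to cross flat regions quickly. When such a method runs unattended, it is useful to know how much of this stability survives.

The AutoGD algorithm of Surjanovic, Bouchard-Côté and Campbell [1] compares the learning rates $c^{-1}\gamma$, $\gamma$ and $c\gamma$, and keeps the best one that passes an Armijo test with constant $\eta$. Its authors introduce the test to exclude cycles on nonconvex functions. Their convergence rates do not depend on $\eta$, and they recommend $c=2$ and $\eta=10^{-4}$. Their results leave open where the iterates can go on a general convex function.

In this work we show that the answer is governed by $c$ and $\eta$ together, through the threshold $\eta_c=(c-1)/(2c)$. Relative to the initial scale of the problem, the worst cases in $\mathbb R^d$ are as follows.

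| Armijo constant | Distance from a minimizer | Path length |
|---|---|---|
| $\eta\ge\eta_c$ | at most $\eta_c^{-1/2}$ | $\exp(O(d\log d))$ |
| $0<\eta<\eta_c$ | $\exp(\exp(\Theta(d)))$ | $\exp(\exp(\Theta(d)))$ |
| $\eta=0$ | no finite bound for $d\ge10$ | infinite for $d\ge2$ |

For small $\eta$ we also determine the joint dependence on $d$ and $\eta$, which is $\exp(\eta^{-\Theta(d)})$. With the default parameters, AutoGD can increase its distance to the minimizer by a factor of $10^{490}$ in dimension 16. Setting $\eta=1/4$ restores a bound of twice the initial scale in every dimension.

**Related work.** Convergence of the iterates of Armijo GD on convex functions is classical [2, 3]. The standard argument uses square summability of the steps, which follows from the Armijo condition when the learning rates are capped. Without a cap, distances to minimizers are monotone if $\eta\ge1/2$ (see, e.g., [4]). Finite length is known under analyticity [5] or a growth condition at the minimizers [6]. Exact line search, in contrast, can fail to converge on smooth convex functions [7, 8].

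The closest results are the path length bounds of Gupta, Balakrishnan and Ramdas [9] and of Böhm and Daniilidis [10]. Between them, these cover learning rates at most $1/L$ and backtracking with $\eta=1/2$, and [9] gives the bound $\exp(O(d\log d))$. Both show that the iterates are self-contracted and then use the mean width method of [11, 12]. A relaxation of self-contractedness by a parameter smaller than $1/d$ is treated in [13]. Our upper bound covers every $\eta>0$, and our lower bound shows that no singly exponential estimate extends to any $\eta<1/2$.

We borrow the mean width method for the last step of our length bounds. Our Lyapunov function is of the kind that Malitsky and Mishchenko [14] use to exploit limited growth of learning rates. The main new ingredient in the upper bound is a packing argument that controls the sum of squared steps (Lemma B.5).

## 2 SETUP

Let $f:\mathbb R^d\to\mathbb R$ be convex and differentiable, with a minimizer $x^\star$ and $f(x^\star)=0$. We consider iterations $x_{t+1}=x_t-h_t\nabla f(x_t)$ whose learning rates $h_t\ge0$ satisfy the Armijo condition
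$$
f(x_t-h_t\nabla f(x_t))\le f(x_t)-\eta h_t\|\nabla f(x_t)\|^2. \tag{1}
$$
We allow any $\eta\in[0,1)$.

AutoGD has a scaling factor $c>1$ and maintains a baseline $\gamma_t>0$. Among the elements of $\{0,c^{-1}\gamma_t,\gamma_t,c\gamma_t\}$ that satisfy (1), it takes as $h_t$ the one with the lowest objective value, breaking ties towards the smallest. If $h_t>0$, then $\gamma_{t+1}=h_t$. Otherwise $\gamma_{t+1}=c^{-2}\gamma_t$, except that the baseline is unchanged at a stationary point.

We measure the initial scale by
$$
D_0=\left(\|x_0-x^\star\|^2+\gamma_0f(x_0)\right)^{1/2}.
$$
If $f$ is $L$-smooth, then $D_0\le(1+\gamma_0L/2)^{1/2}\|x_0-x^\star\|$. For given $c$ and $\eta$, the worst-case *excursion* and *path length* of AutoGD are
$$
\mathcal E_d=\sup\frac{\sup_t\|x_t-x^\star\|}{D_0},\qquad
\mathcal L_d=\sup\frac{\sum_t\|x_{t+1}-x_t\|}{D_0}.
$$
The outer suprema are over all $f,x^\star,x_0,\gamma_0$ with $D_0>0$. By the triangle inequality, $\mathcal E_d\le1+\mathcal L_d$.

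## 3 AUTOGD ON CONVEX OBJECTIVES

We begin with two counterexamples that show what the theory must account for. All proofs are in the supplement.

### 3.1 Importance of a positive Armijo constant

The cycle exhibited in [1] for $\eta=0$ relies on a nonconvex bump. In two dimensions no bump is needed.

**Counterexample 3.1.** *For every $c>1$, there are a differentiable convex function on $\mathbb R^2$ with compact sublevel sets and an initialization for which AutoGD with $\eta=0$ satisfies $x_{2t}\to(1,0)$ and $x_{2t+1}\to(-1,0)$.*

### 3.2 Importance of the dimension

A small positive Armijo constant gives no protection in infinite dimensions.

**Counterexample 3.2.** *Let $0\le\eta<\eta_c$. There are an $L$-smooth convex function on $\ell^2$, minimized at $0$, a point $x_0\ne0$, and a $q>1$ for which AutoGD with $\gamma_0=1$ satisfies $\|x_t\|=q^t\|x_0\|$ for all $t$.*

## 4 THEORY

### 4.1 Above the threshold

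When $\eta\ge\eta_c$, any increase in the distance to $x^\star$ is paid for by a decrease in $\gamma_tf(x_t)$.

**Theorem 4.1.** *Let $\eta\ge\eta_c$. Along the iterates of AutoGD, the quantity*
$$
\|x_t-x^\star\|^2+\eta_c^{-1}\gamma_tf(x_t)
$$
*is nonincreasing. This holds in any Hilbert space. In $\mathbb R^d$,*
$$
\mathcal E_d\le\eta_c^{-1/2},\qquad
\mathcal L_d\le2\eta_c^{-3/2}\left(\frac{4(c^2+1)\sqrt{d+1}}{(c-1)^2}\right)^{d+1}.
$$

Together with Counterexample 3.2, this gives an exact criterion. AutoGD has bounded iterates on all smooth convex functions on $\ell^2$ that attain their minimum if and only if $\eta\ge\eta_c$.

### 4.2 Below the threshold

Our upper bound uses only (1). It therefore also applies to Wolfe and Goldstein searches and to backtracking from unbounded trial steps.

**Theorem 4.2.** *Let $0<\eta<1$ and $C=\exp\left((72/\eta)^{d+2}\right)$. For any learning rates $h_t\ge0$ satisfying (1),*
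$$
\sup_t\|x_t-x^\star\|\le C\|x_0-x^\star\|,\qquad
\sum_{t=0}^\infty\|x_{t+1}-x_t\|\le C\|x_0-x^\star\|.
$$
*In particular, the iterates converge. For AutoGD, the limit is a minimizer.*

The double exponential is unavoidable as soon as $\eta<\eta_c$. To state this precisely, fix $\sigma\in(\eta/\eta_c,1)$. Choose $\epsilon\in(0,1/2]$ such that $\Delta=(1-\epsilon)\left(1-(1+\epsilon)^2/c\right)$ satisfies
$$
\sigma\Delta>(2+4\epsilon)\eta,\qquad(1-c^{-1})\Delta>\epsilon. \tag{2}
$$
Every sufficiently small $\epsilon$ qualifies, because $\Delta\to2\eta_c$ as $\epsilon\to0$.

**Theorem 4.3.** *Let $0\le\eta<\eta_c$ and $d\ge10$. With $\sigma,\epsilon$ as above, set*
$$
n=\left(\frac{1+\sigma}{2\sqrt\sigma}\right)^{\lfloor(d-7)/3\rfloor},\qquad
L=1+\frac{20}{\epsilon\sigma(c-1)}.
$$
*There are an $L$-smooth, strongly convex $f$ on $\mathbb R^d$ and an integer $N\ge3n-3$ such that AutoGD satisfies*
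$$
\|x_N-x^\star\|\ge\tfrac12(1+\epsilon)^ND_0
$$
*on an open set of initializations $(x_0,\gamma_0)$. This set contains a point with $\gamma_0=1$.*

Neither $L$ nor $\gamma_0$ grows with $d$, and the conclusion has positive probability under a suitable diffuse initialization. For $c=2$ and $\eta=10^{-4}$, we may take $\sigma=10^{-3}$ and $\epsilon=0.1$. This gives $\mathcal E_{13}>10^{30}$ and $\mathcal E_{16}>10^{490}$.

**Corollary 4.4.** *Fix $c>1$, and let $\mathcal Q_d$ denote either $\mathcal E_d$ or $\mathcal L_d$.*

- *For each fixed $\eta\in(0,\eta_c)$, we have $\log\log\mathcal Q_d=\Theta(d)$ as $d\to\infty$.*
- *There is an $\eta_0(c)>0$ such that, for all $0<\eta\le\eta_0(c)$ and $d\ge10$,*
$$
\tfrac1{25}\,d\log(1/\eta)\le\log\log\mathcal Q_d\le2d\log(1/\eta).
$$
- *If $\eta=0$ and $d\ge10$, then $\mathcal Q_d=\infty$.*

Since $\eta_c\uparrow1/2$ as $c\to\infty$, Theorem 4.2 also has the correct order in $d$ for the class of all Armijo methods, for every $0<\eta<1/2$.

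## 5 DISCUSSION

We have shown that the Armijo constant and the scaling factor of AutoGD should be chosen together if the location of the iterates matters. For $c=2$, the smallest constant with a dimension-free guarantee is $\eta=1/4$. This value lies in the range $\eta<3/5$ allowed in [1], so adopting it leaves the rates stated there unchanged.

Our lower bound is a worst-case construction with a very small strong convexity constant, and we make no claim about how often large excursions occur in applications. Two quantitative questions remain. One is the exact exponential growth rate of $\log\mathcal E_d$. The other is how that rate behaves as $\eta\uparrow\eta_c$.

---

# Supplementary Materials

## A Definitions

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We write $B$ for the closed unit ball of $\mathbb R^d$ and $\Pi$ for the projection onto $B$. For a sequence $(x_t)$ we write $v_t=x_{t+1}-x_t$ and $\ell_t=\|v_t\|$.

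**Definition A.1** (Advancing sequence). Let $0<\eta<1$. A sequence $x_0,\dots,x_T$ is *$\eta$-advancing* if
$$
\langle v_t,x_s-x_t\rangle\ge\eta\ell_t^2\qquad\text{for all }t<s\le T.
$$
A point $z$ is a *target* of the sequence if $\langle v_t,z-x_t\rangle\ge\eta\ell_t^2$ for all $t<T$.

The last point of an $\eta$-advancing sequence is a target, and every tail is again $\eta$-advancing.

## B Proofs

### B.1 Counterexamples and the lower bound

**Proof of Counterexample 3.1.** Let $\rho=c^{-1/2}$ and $0<a\le1$. For $s\ge0$ and $(u,y)\in\mathbb R^2$, define
$$
W(s)=\frac{s^2+(1+c^{-1})s^3/3}{ca},\qquad
f(u,y)=W\big((|u|-1)_+\big)+\frac{1-\rho}{4c}\,y^4.
$$
This function is convex and differentiable, with compact sublevel sets. Let $x_t=\big((-1)^t(1+ac^{-t}),\rho^t\big)$. Since
$$
c^{t+1}W'(ac^{-t})=2+ac^{-t}+ac^{-t-1},\qquad
c^{t+1}\partial_yf(x_t)=(1-\rho)\rho^t,
$$
we have $x_{t+1}=x_t-c^{t+1}\nabla f(x_t)$.

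It remains to check that AutoGD at $(x_t,c^t)$ selects its largest rate. The other three candidates have second coordinate at least $\bar\rho\rho^t$, where $\bar\rho=1-(1-\rho)/c>\rho$. Their objective values are thus at least $\frac{1-\rho}{4c}\bar\rho^4c^{-2t}$. On the other hand,
$$
f(x_{t+1})\le\left(\tfrac{1-\rho}{4c}\rho^4+2a\right)c^{-2t}.
$$
For sufficiently small $a$, this is strictly smaller for every $t$. ∎

The next lemma builds a smoothed hinge loss on which AutoGD visits a prescribed list of directions at growing distances.

**Lemma B.1.** *Let $\sigma,\epsilon$ be as in (2), let $q=1+\epsilon$, and let $N\in\mathbb N\cup\{\infty\}$. Let $w_t$, $-1\le t\le N+1$, be unit vectors in a Hilbert space, all orthogonal to some nonzero vector. Suppose that for $s\ne t$,*
$$
0\le\langle w_s,w_t\rangle\le1-\sigma,\qquad
\langle w_s,w_t\rangle=0\ \text{ unless }s\equiv t\pmod3.
$$
*Then there are a convex, $\frac{20}{\epsilon\sigma(c-1)}$-smooth $f\ge0$ with $f(0)=0$, and a point $x_0$ with $f(x_0)\le1\le\|x_0\|$, such that:*

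- *AutoGD started at $(x_0,1)$ satisfies $\|x_t\|=q^t\|x_0\|$ for $t\le N$.*
- *At each $t<N$, the largest rate satisfies (1) strictly and gives a strictly lower value than the other candidates.*

**Proof.** Put $\kappa=1-\sigma$, and take $e$ orthogonal to every $w_t$ with $\|e\|^2=\kappa/\epsilon$. Let $u_t=e+w_t$ and $x_t=q^tu_t$. All $u_t$ have the same norm, which is at least 1, and $\langle\epsilon e,u_t\rangle=\kappa$. For $0\le t\le N$ define
$$
\begin{aligned}
p_t&=u_t-qu_{t+1}=w_t-\epsilon e-qw_{t+1},\\
a_t&=(1-\epsilon)(w_t-\epsilon e+\kappa w_{t-1}+\kappa w_{t+1}),\\
b_t&=p_t-a_t=\epsilon(w_t-\epsilon e)-(1-\epsilon)\kappa w_{t-1}-(q+(1-\epsilon)\kappa)w_{t+1}.
\end{aligned}
$$
Each $w_s$ is orthogonal to at least two of $w_{t-1},w_t,w_{t+1}$. The hypotheses therefore give
$$
\begin{gathered}
\langle a_t,u_t\rangle=(1-\epsilon)\sigma,\qquad
\langle b_t,u_t\rangle=\epsilon\sigma,\qquad
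\langle a_t,u_{t\pm1}\rangle=0,\\
\langle a_t,u_s\rangle\le0\quad\text{and}\quad\langle b_t,u_s\rangle\le0\quad\text{for }s\ne t.
\end{gathered}\tag{3}
$$
Also $\|p_t\|^2=1+q^2+\epsilon\kappa\le2+4\epsilon$, $\|a_t\|\le2$, and $\|b_t\|\le4$.

Let $\tau=\epsilon\sigma$. Define $\psi(r)$ to be $0$ for $r\le0$, $r^2/(2\tau)$ for $0\le r\le\tau$, and $r-\tau/2$ for $r\ge\tau$. This function is convex and $\tau^{-1}$-smooth, and $\psi(r)\ge r-\tau/2$ everywhere. With $\omega_t=q^{2t}c^{-t-1}$, set
$$
f(x)=\sum_{t=0}^N\omega_t\left[\psi\big(q^{-t}\langle a_t,x\rangle\big)+\psi\big(q^{-t}\langle b_t,x\rangle\big)\right].
$$
The $t$-th term is $20c^{-t-1}/\tau$-smooth, and it vanishes at $0$ together with its gradient. Hence $f$ is well defined and has the stated smoothness, also when $N=\infty$.

By (3), only the $t$-th term contributes at $x_t$, and both of its arguments are at least $\tau$. Thus
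$$
f(x_t)=(1-\epsilon)\sigma\omega_t,\qquad
\nabla f(x_t)=q^tc^{-t-1}p_t=c^{-t-1}(x_t-x_{t+1}).
$$
Suppose that AutoGD is at $(x_t,c^t)$ with $t<N$. Its largest rate leads to $x_{t+1}$. By the first inequality in (2),
$$
f(x_t)-f(x_{t+1})=\sigma\Delta\omega_t>\eta\omega_t\|p_t\|^2=\eta c^{t+1}\|\nabla f(x_t)\|^2.
$$
The other candidates are $y=(1-\lambda)x_t+\lambda x_{t+1}$ with $\lambda\in\{0,c^{-2},c^{-1}\}$. Keeping only the terms involving $a_t$ and $a_{t+1}$, and using (3) and $\omega_{t+1}<\omega_t$, we get
$$
\begin{aligned}
f(y)&\ge(1-\lambda)f(x_t)+\lambda f(x_{t+1})-\tau\omega_t\\
&\ge f(x_{t+1})+\sigma\omega_t\left[(1-c^{-1})\Delta-\epsilon\right]>f(x_{t+1}).
\end{aligned}
$$
The next state is therefore $(x_{t+1},c^{t+1})$, and the result follows by induction. ∎

**Proof of Counterexample 3.2.** Apply Lemma B.1 with $N=\infty$, taking for $(w_t)$ all but one of the standard basis vectors of $\ell^2$. ∎

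In finite dimensions we use the classical covering argument for spherical codes.

**Lemma B.2.** *For $m\ge3$ and $0<\sigma<1$, there are at least $\left(\frac{1+\sigma}{2\sqrt\sigma}\right)^{m-2}$ unit vectors in $\mathbb R^m$ with pairwise inner products in $[0,1-\sigma]$.*

**Proof.** Let $\nu=(1-\sigma)/(1+\sigma)$. Take a maximal set of unit vectors $\xi_i\in\mathbb R^{m-1}$ with $|\langle\xi_i,\xi_j\rangle|\le\nu$ for $i\ne j$. By maximality, every unit vector is within distance $\sqrt{1-\nu^2}=2\sqrt\sigma/(1+\sigma)$ of some line $\mathbb R\xi_i$.

The distance from a uniform unit vector to a fixed line has density proportional to $r^{m-3}(1-r^2)^{-1/2}$ on $(0,1)$. The second factor is increasing, so this distance is at most $r$ with probability at most $r^{m-2}$. A union bound gives the stated number of vectors. Finally, the unit vectors $(\sqrt\nu,\xi_i)/\sqrt{1+\nu}$ have pairwise inner products between $0$ and $2\nu/(1+\nu)=1-\sigma$. ∎

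**Proof of Theorem 4.3.** Let $m=\lfloor(d-1)/3\rfloor$. Place a copy of the set from Lemma B.2 in each of three orthogonal $m$-dimensional subspaces. List the vectors as $w_{-1},\dots,w_{N+1}$, cycling through the three subspaces. Then $N\ge3n-3$ and Lemma B.1 applies. For the resulting run, $D_0\le\sqrt2\|x_0\|$, and so $\|x_N\|>\frac12q^ND_0$.

Now replace $f$ by $f+\frac\mu2\|\cdot\|^2$. The first $N$ decisions and the final bound are determined by finitely many strict inequalities between continuous functions of $(x_0,\gamma_0,\mu)$. They persist in a neighbourhood of $(u_0,1,0)$. Fixing a sufficiently small $\mu\in(0,1]$ completes the proof. ∎

### B.2 Basic behaviour

**Lemma B.3.** *Suppose that (1) holds with $\eta>0$. If $f(z)\le f(x_{t+1})$, then*
$$
\langle v_t,z-x_t\rangle\ge h_t\big(f(x_t)-f(z)\big)\ge\eta\ell_t^2.
$$
*Hence $x_0,\dots,x_T$ is $\eta$-advancing with target $x^\star$, for every $T$.*

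**Proof.** The first inequality is convexity, and the second is (1) multiplied by $h_t$. Both apply to $z=x^\star$ and to $z=x_s$ for $s>t$. ∎

The following is a discrete form of the mean width argument of [11, 12].

**Lemma B.4.** *Let $x_0,\dots,x_T\in\mathbb R^d$ be $\eta$-advancing with diameter $D$, and let $0<\alpha\le1$. Suppose that for each $t<T$ with $\ell_t>0$ there is a $u_t\in B$ with*
$$
\langle u_t,x_s-x_t\rangle\ge\alpha\|x_s-x_t\|\qquad\text{for all }s>t. \tag{4}
$$
*Then $\sum_{t<T}\ell_t\le(4/\alpha)^{d+1}D/\eta$.*

**Proof.** Let $m_t(w)=\min_{t\le s\le T}\langle w,x_s\rangle$. This is nondecreasing in $t$, and $m_T(w)-m_0(w)\le2D$ for $w\in2B$. The advancing property gives $\|x_s-x_t\|\ge\eta\ell_t$ for $s>t$. If $\|w-u_t\|\le\alpha/2$, then (4) yields
$$
m_{t+1}(w)-m_t(w)\ge\alpha\eta\ell_t/2.
$$
These $w$ occupy a fraction $(\alpha/4)^d$ of $2B$. Average over $2B$ and sum over $t$. ∎

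We verify (4) using a standard observation. Let $U$ be a finite set of unit vectors, and let $w$ be the point of least norm in $\operatorname{conv}U$. Then $\langle w,y\rangle\ge\|w\|^2$ for every $y\in U$. By Carathéodory's theorem, $w$ is a convex combination of at most $d+1$ elements of $U$. Therefore:

> (★) If every convex combination of at most $d+1$ elements of $U$ has norm at least $\alpha>0$, then some unit vector $u$ satisfies $\langle u,y\rangle\ge\alpha$ for all $y\in U$.

### B.3 Above the threshold

**Proof of Theorem 4.1.** Let $\beta=1/(c-1)$, so that $\eta_c^{-1}=2+2\beta=2c\beta$. For a point $z$, write
$$
\delta_t=f(x_t)-f(z),\qquad V_t(z)=\|x_t-z\|^2+\eta_c^{-1}\gamma_t\delta_t.
$$
Suppose that $\delta_{t+1}\ge0$. Convexity, (1), and $\eta\ge\eta_c$ give
$$
\|x_{t+1}-z\|^2\le\|x_t-z\|^2-2h_t\delta_t+\eta_c^{-1}h_t(\delta_t-\delta_{t+1}).
$$
If $h_t>0$, then $\gamma_{t+1}=h_t\le c\gamma_t$, and so
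$$
V_{t+1}(z)\le\|x_t-z\|^2+2\beta h_t\delta_t\le V_t(z). \tag{5}
$$
If $h_t=0$, then $V_{t+1}(z)\le V_t(z)$ because $\gamma_{t+1}\le\gamma_t$. Taking $z=x^\star$ proves monotonicity. The bound on $\mathcal E_d$ follows from $V_0(x^\star)\le D_0^2/\eta_c$.

For the length, fix $t<T$ with $\ell_t>0$. For $t<s\le T$ put $\xi_s=x_s-x_t$ and $\zeta_s=\xi_s+\beta v_t$. If $t<s\le r$, then monotonicity of $V_j(x_r)$ for $j\le r$, (5), and Lemma B.3 give
$$
\|\xi_s-\xi_r\|^2\le V_s(x_r)\le V_{t+1}(x_r)\le\|\xi_r\|^2+2\beta\langle v_t,\xi_r\rangle.
$$
Expanding the left side shows that $\langle\zeta_s,\xi_r\rangle\ge0$. Since $\langle\xi_s,v_t\rangle\ge\eta\ell_t^2$, it follows that $\langle\zeta_s,\zeta_r\rangle\ge0$ and $\|\zeta_s\|\ge\|\xi_s\|>0$.

A convex combination of at most $d+1$ unit vectors with nonnegative inner products has norm at least $(d+1)^{-1/2}$. By (★), some unit vector $u$ satisfies $\langle u,\zeta_s\rangle\ge\|\xi_s\|/\sqrt{d+1}$ for all $s>t$. The vector $u'=u+\beta v_t/(\eta\ell_t)$ then satisfies
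$$
\langle u',\xi_s\rangle\ge\langle u,\xi_s\rangle+\beta\ell_t\ge\langle u,\zeta_s\rangle,\qquad
\|u'\|\le1+\frac{\beta}{\eta_c}=\frac{c^2+1}{(c-1)^2}.
$$
Thus (4) holds with $\alpha=(c-1)^2/\big((c^2+1)\sqrt{d+1}\big)$. Apply Lemma B.4 with $D\le2\eta_c^{-1/2}D_0$, and let $T\to\infty$. ∎

### B.4 Below the threshold

Throughout this subsection, $0<\eta<1$ and
$$
A=33\,d\,36^d\,\eta^{-d-2},\qquad G=e^{A/2}.
$$
We first study sequences that are projected back to the unit ball after each step. We divide time into periods during which the convex hull of the future points has roughly constant volume, and we choose a centre for each period. Steps that make substantial progress towards the centre are controlled by a telescoping sum. The remaining steps start at well separated points, so there are few of them.

**Lemma B.5.** *Let $y_0,\dots,y_T\in B$ and $p_0,\dots,p_{T-1}\in\mathbb R^d$ satisfy*
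$$
\|p_t\|\le1/\eta,\qquad y_{t+1}=\Pi(y_t+p_t),\qquad
\langle p_t,y_s-y_t\rangle\ge\eta\|p_t\|^2\quad(t<s\le T).
$$
*Then $Q:=\sum_{t<T}\|p_t\|^2\le A$.*

**Proof.** Partition the times with $p_t\ne0$ into the classes
$$
J_0=\{t:\|p_t\|>2^{-d}\},\qquad
J_k=\{t:2^{-d(k+1)}<\|p_t\|\le2^{-dk}\}\quad(k\ge1).
$$
Fix $k\ge0$, and set $r=2^{-d(k+1)}$ and $M=2^{k+1}$. Every $t\in J_k$ satisfies $r<\|p_t\|\le2^{-dk}/\eta$.

*Periods.* For $t<T$, let $K_t=\operatorname{conv}\{y_s:t<s\le T\}$ and $P_t=K_t+rB$. The number $\rho_t=(\operatorname{vol}P_t/\operatorname{vol}B)^{1/d}$ is nonincreasing in $t$ and lies in $[r,2)$. Grouping times by $\lfloor\log_2\rho_t\rfloor$ partitions $\{0,\dots,T-1\}$ into at most $n_k=2d(k+1)$ intervals. On each such period $[a,b]$ we have $\operatorname{vol}P_a\le2^d\operatorname{vol}P_b$.

*Centres.* Fix a period $[a,b]$. For $x\in P_b$, let $S(x)=(P_b-x)\cap(x-P_b)$, which is convex and symmetric. As in [15], Fubini's theorem gives
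$$
\int_{P_b}\operatorname{vol}S(x)\,dx=\iint\mathbf 1_{P_b}(y)\,\mathbf 1_{P_b}(2x-y)\,dy\,dx=2^{-d}(\operatorname{vol}P_b)^2.
$$
Hence there is a $z'\in P_b$ for which $S=S(z')$ satisfies
$$
\operatorname{vol}S\ge2^{-d}\operatorname{vol}P_b\ge4^{-d}\operatorname{vol}P_a. \tag{6}
$$
Choose $z\in K_b$ with $\|z-z'\|\le r$. For $t\in[a,b]$, define $\pi_t=\langle p_t,z-y_t\rangle$. This is nonnegative because $z\in K_t$.

*Steps with large progress.* Since $z\in B$ and $\Pi$ is nonexpansive,
$$
\|y_{t+1}-z\|^2\le\|y_t-z\|^2-2\pi_t+\|p_t\|^2.
$$
Summing within each period and then over periods gives $\sum_{t<T}\pi_t\le2n_k+Q/2$. All terms are nonnegative, so
$$
\sum_{t\in J_k:\ \pi_t\ge M\|p_t\|^2}\|p_t\|^2\le\frac{2n_k+Q/2}{2^{k+1}}. \tag{7}
$$

*Steps with small progress.* Call $t\in J_k$ *exceptional* if $\pi_t<M\|p_t\|^2$. Let $t\in[a,b]$ be exceptional and let $w\in S$. Both points $z'\pm w$ lie in $K_t+rB$, so $\langle p_t,z'\pm w-y_t\rangle\ge-r\|p_t\|$. Therefore
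$$
|\langle p_t,w\rangle|\le\pi_t+2r\|p_t\|<2M\|p_t\|^2. \tag{8}
$$
Put $\theta=\eta/(4M)$. The sets $y_t+\theta S$, for exceptional $t\in[a,b]$, are pairwise disjoint. Indeed, an intersection for $t<s$ would give $y_s-y_t\in2\theta S$. Then (8) would give $\langle p_t,y_s-y_t\rangle<\eta\|p_t\|^2$, contrary to the hypothesis.

For $t>a$ we have $y_t\in P_a$, and so $y_t+\theta S\subset(1+\theta)P_a-\theta z'$. Comparing volumes using (6), the number of exceptional times in the period is at most
$$
1+\big(4(1+\theta^{-1})\big)^d\le2\,(36\cdot2^k/\eta)^d.
$$
Each has $\|p_t\|^2\le4^{-dk}\eta^{-2}$. Summing over periods gives
$$
\sum_{t\in J_k\text{ exceptional}}\|p_t\|^2\le2n_k2^{-k}\,36^d\eta^{-d-2}. \tag{9}
$$

*Summation.* Add (7) and (9) over $k\ge0$. Since $\sum_kn_k2^{-k}=8d$, we obtain
$$
Q\le Q/2+8d+16d\,36^d\eta^{-d-2}.
$$
As $Q$ is a finite sum, this implies $Q\le A$. ∎

Dividing an advancing sequence by its running maximum distance from a target produces a projected sequence of this kind. The second exponential enters here.

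**Lemma B.6.** *If $x_0,\dots,x_T\in\mathbb R^d$ is $\eta$-advancing with target $z$, then $\|x_t-z\|\le G\|x_0-z\|$ for all $t$.*

**Proof.** Translate so that $z=0$. The target condition gives $\eta\ell_t\le\|x_t\|$. If $x_0=0$, the sequence is therefore constant. Otherwise, set
$$
R_t=\max_{s\le t}\|x_s\|,\qquad y_t=x_t/R_t,\qquad p_t=v_t/R_t.
$$
Then $y_t\in B$ and $\|p_t\|\le1/\eta$. Also $y_t+p_t=x_{t+1}/R_t$, whose projection onto $B$ is $y_{t+1}$.

For $s>t$, the set $\{x:\langle v_t,x-x_t\rangle\ge\eta\ell_t^2\}$ is convex and contains both $0$ and $x_s$. It therefore contains $(R_t/R_s)x_s=R_ty_s$. Dividing by $R_t^2$ gives $\langle p_t,y_s-y_t\rangle\ge\eta\|p_t\|^2$, so Lemma B.5 applies.

Finally, $\langle p_t,y_t\rangle\le0$ by the target condition, and hence
$$
R_{t+1}^2/R_t^2=\max\{1,\|y_t+p_t\|^2\}\le1+\|p_t\|^2.
$$
Multiplying these inequalities gives $R_T^2\le e^AR_0^2$. ∎

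To pass from distance to length, we apply Lemma B.6 to reweighted copies of the sequence.

**Lemma B.7.** *Every $\eta$-advancing sequence in $\mathbb R^d$ satisfies (4) with $\alpha=1/(4(d+1)G)$.*

**Proof.** It suffices to treat $t=0$ with $x_0=0$ and $\ell_0>0$. Then $x_s\ne0$ for $s>0$. Consider a convex combination
$$
w=\sum_{i=1}^m\lambda_i\frac{x_{s_i}}{\|x_{s_i}\|},\qquad
0<s_1<\dots<s_m,\quad\lambda_i>0,\quad m\le d+1.
$$
Put $\mu_i=\lambda_i/\|x_{s_i}\|$ and $\tilde x_t=\sum_i\mu_ix_{\min\{t,s_i\}}$. This sequence runs from $\tilde x_0=0$ to $\tilde x_T=w$. Its steps are $a_tv_t$, where $a_t=\sum_{i:s_i>t}\mu_i$. For $s>t$,
$$
\langle a_tv_t,\tilde x_s-\tilde x_t\rangle
=a_t\sum_{i:s_i>t}\mu_i\langle v_t,x_{\min\{s,s_i\}}-x_t\rangle\ge\eta a_t^2\ell_t^2.
$$
So $(\tilde x_t)$ is $\eta$-advancing. Lemma B.6 with target $w$ gives $\|\tilde x_t\|\le(1+G)\|w\|\le2G\|w\|$.

Let $W_0=0$ and $W_j=\sum_{i\le j}\mu_ix_{s_i}$. Since
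$$
\tilde x_{s_j}=W_{j-1}+\Big(\sum_{i\ge j}\mu_i\Big)x_{s_j},
$$
the point $W_j$ lies on the segment from $W_{j-1}$ to $\tilde x_{s_j}$. By induction, $\|W_j\|\le2G\|w\|$ for all $j$. Hence $\lambda_j=\|W_j-W_{j-1}\|\le4G\|w\|$. Summing over $j$ gives $\|w\|\ge\alpha$, and (★) completes the proof. ∎

**Proof of Theorem 4.2.** By Lemmas B.3 and B.6, $\|x_t-x^\star\|\le G\|x_0-x^\star\|$ for all $t$. Lemmas B.4 and B.7 then give, for every $T$,
$$
\sum_{t<T}\ell_t\le\big(16(d+1)G\big)^{d+1}\,\frac{2G}{\eta}\,\|x_0-x^\star\|.
$$
Since $G\ge A/2\ge\max\{16(d+1),2/\eta\}$, the constant is at most $G^{2(d+2)}=e^{(d+2)A}$. Using $d(d+2)\le2^{d+1}$, we have $(d+2)A\le(72/\eta)^{d+2}$. This proves both bounds, and $x_t$ converges to some $x_\infty$.

For AutoGD, suppose that $\nabla f(x_\infty)\ne0$. The gradient of a differentiable convex function is continuous, so $h_t=\ell_t/\|\nabla f(x_t)\|\to0$. For large $t$ we have $\gamma_{t+1}\le\max\{h_t,c^{-2}\gamma_t\}$, and hence $\gamma_t\to0$. By continuity again, for all large $t$,
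$$
\frac{d}{dh}f(x_t-h\nabla f(x_t))<-\eta\|\nabla f(x_t)\|^2\qquad\text{for }0\le h\le c\gamma_t.
$$
The largest rate then satisfies (1) and is strictly the best candidate. Thus $\gamma_{t+1}=c\gamma_t$ for all large $t$, which contradicts $\gamma_t\to0$. So $x_\infty$ is stationary and therefore a minimizer. ∎

**Proof of Corollary 4.4.** Theorem 4.2 gives $\log\log\mathcal Q_d\le(d+2)\log(72/\eta)$, which yields both upper bounds. Theorem 4.3 gives
$$
\mathcal Q_d\ge\tfrac12(1+\epsilon)^{3n-3}-1.
$$

For fixed $\eta\in(0,\eta_c)$, fix admissible $\sigma$ and $\epsilon$. Since $1+\sigma>2\sqrt\sigma$, the number $n$ grows exponentially in $d$.

For small $\eta>0$, take $\sigma=2\eta/\eta_c$. Then (2) holds for an $\epsilon$ that depends only on $c$. For $d\ge10$ we have $\lfloor(d-7)/3\rfloor\ge d/12$, and so $n\ge(\eta_c/(8\eta))^{d/24}$. It follows that
$$
\log\log\mathcal Q_d\ge\frac d{24}\log\frac{\eta_c}{8\eta}-O_c(1).
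$$
This is at least $\frac d{25}\log(1/\eta)$ once $\eta$ is small enough in terms of $c$.

For $\eta=0$, condition (2) does not depend on $\sigma$. Letting $\sigma\to0$ with $\epsilon$ fixed gives $n\to\infty$. ∎
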